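# Solving Phaseless Compressed Sensing from the Minimal Number of Measurements via Its Rational Rank Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phaseless Compressed Sensing (PCS) asks for a $k$-sparse real vector with prescribed measurement magnitudes. It is known that $2k$ measurements are necessary and sufficient for uniqueness, and that the $\ell_p$ relaxation is exact for small $p$, but neither fact gives an efficient algorithm. In this paper, we relax the sparsity of a vector to its rational rank, the dimension over $\mathbb Q$ of the span of its entries. We show that every $2k\times n$ matrix has an arbitrarily small perturbation whose magnitudes determine, up to sign, all vectors of rational rank at most $k$, and that one polynomial-time algorithm recovers all of them. Thus PCS is solved efficiently, for all signals at once, from exactly the minimal number of measurements. The same matrix and algorithm recover every signal that is $k$-sparse in some rational dictionary, and every output of a rational ReLU network with $k-1$ inputs, without being given the dictionary or the network. With $(1+\varepsilon)k$ measurements, all $k$-sparse solutions are listed in polynomial time. The algorithm reads polynomially many digits of the data, and we show that high precision is unavoidable for this class of signals.

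**Key words:** Phase retrieval, phaseless compressed sensing, rational rank, lattice basis reduction, universal decoding.

## 1 Introduction

Compressive Sensing (CS) recovers a vector $x\in\mathbb R^n$ with at most $k$ nonzero entries from $m\ll n$ linear measurements. Its basic model,
$$\min\|x\|_0\quad\text{s.t.}\quad Ax=b,$$
is NP-hard for general $A$ [21]. For a well-chosen $A$, however, efficiency costs nothing. If $2k\le n$, then $2k$ measurements are needed to distinguish all $k$-sparse vectors, and Prony's method decodes from $2k$ [9, Section 2.2]. The same count gives uniqueness in any countable union of $k$-dimensional subspaces [20], but there the algorithms lag behind. For an arbitrary dictionary or ReLU network, the guarantees in [4, 5] presuppose that a hard nonconvex problem can be solved. The universal decoder of [16] needs no model, but it minimizes Kolmogorov complexity.

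In Phase Retrieval (PR), only the magnitudes of the measurements are recorded. Its sparse real version, Phaseless Compressed Sensing (PCS), is the problem
$$(P_0)\qquad \min\|x\|_0\quad\text{s.t.}\quad|\Phi x|=b,$$
where $\Phi\in\mathbb R^{m\times n}$. For $k<n$, exactly $2k$ measurements are necessary and sufficient to determine all $k$-sparse vectors up to sign [1, 25]. The smallest published count we know that allows polynomial-time recovery of all of them is $4k-1$. It comes from composing, in the manner of [15], Prony's method with phaseless polynomial interpolation (see [23]). Fickus, Mixon, Nelson and Wang [6] asked how much redundancy efficient PR must pay. For network priors, guarantees are known when the weights are random and the layers expand [14].

You, Huang and Wang [26] relaxed problem $(P_0)$ to
$$(P_p)\qquad \min\|x\|_p^p\quad\text{s.t.}\quad|\Phi x|=b.$$
They proved that every solution of $(P_p)$ solves $(P_0)$ when $p$ is below a threshold $p^*$ that depends on the data, and they left the design of algorithms open. This leads to the question of *whether some relaxation of PCS is both exact and solvable in polynomial time, for every signal, at the minimal number of measurements*.

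We answer it affirmatively. Let $\operatorname{rk}_{\mathbb Q}(x)$ be the dimension of the $\mathbb Q$-linear span of $x_1,\dots,x_n$. Since $\operatorname{rk}_{\mathbb Q}(x)\le\|x\|_0$, problem $(P_0)$ has the relaxation
$$(P_{\mathbb Q})\qquad \min\operatorname{rk}_{\mathbb Q}(x)\quad\text{s.t.}\quad|\Phi x|=b.$$
Starting from any matrix, we add an arbitrarily small structured random perturbation and prove that the following hold with high probability.

- For every $m>k$ and every $b$, the feasible vectors of rational rank at most $k$ span a space of dimension at most $\lceil k/(m-k)\rceil$. This bound is sharp.
- For $m=2k$, one algorithm recovers every such vector up to sign. Its running time is polynomial in $n$, the number of digits requested, and the bit size of a rational $k$-dimensional subspace containing the vector. The subspace is not an input, and the measurements may arrive in an unknown order.
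- For $m\ge(1+\varepsilon)k$ with $\varepsilon>0$ fixed, all $k$-sparse feasible vectors are listed in polynomial time.

The algorithm uses lattice basis reduction [19], and the closest earlier results use it too. Andoni, Hsu, Shi and Sun [2] and Song, Zadik and Bruna [24] recover a vector fixed in advance from $n+1$ Gaussian magnitudes. Gamarnik, Kızıldağ and Zadik [12] need far fewer measurements, but for signals with entries in a known discrete set. Our signals have $k$ arbitrary real parameters and may be chosen after the matrix. They can therefore create spurious short lattice vectors, and the usual argument that the short vector is unique fails. Our main step, Theorem 3.1, controls the span of the candidates given by all short vectors, spurious or not.

The rational rank is the rank weight of coding theory [10] for the extension $\mathbb R/\mathbb Q$. The algebraic decoders for that weight in characteristic zero [3] use a nontrivial field automorphism, which $\mathbb R$ does not have. Uniqueness under unknown signs and permutations is studied in [22]. Other borrowed tools are credited where they appear.

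Section 2 collects definitions and four elementary lemmas. Section 3 reformulates the constraint by integer relations, constructs the matrices and bounds the dimension of the solution set. Section 4 gives the algorithm, the main theorem and the lower bounds. Section 5 contains examples, and Section 6 concludes.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $|\cdot|$ acts entrywise. The *length* of a polynomial is the sum of the absolute values of its coefficients; it is subadditive and submultiplicative. A *signed permutation matrix* is a permutation matrix with arbitrary signs on its nonzero entries. Logarithms have base 2, running time means bit complexity, and the constants in $O(\cdot)$ are absolute. Throughout,
$$n\ge2,\qquad 1\le d\le k\le n,\qquad m=k+d,\qquad r=\lceil k/d\rceil .$$
In particular, $m\le 2n$ and $(r+1)d\ge m$. If more than $2k$ measurements are available, the extra ones can be ignored.

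## 2 Preliminaries

We first grade the vectors of small rational rank by bit size.

**Definition 2.1.** For an integer $\sigma\ge1$, let $\mathcal M(k,\sigma)$ be the set of all real linear combinations of at most $k$ vectors of $\mathbb Z^n$ whose entries are at most $2^\sigma$ in absolute value.

By discarding dependent vectors and adding coordinate vectors, we see that each $x\in\mathcal M(k,\sigma)$ lies in the range of an integer $n\times k$ matrix of rank $k$ with entries bounded by $2^\sigma$. By expanding the entries of $x$ in a $\mathbb Q$-basis of their span and clearing denominators, we obtain
$$\{x:\operatorname{rk}_{\mathbb Q}(x)\le k\}=\bigcup_{\sigma\ge1}\mathcal M(k,\sigma).\tag{2.1}$$

**Example 2.1.** The set $\mathcal M(k,1)$ contains all $k$-sparse vectors and all vectors with at most $k$ distinct entries. The values of the entries are arbitrary real numbers.

The first lemma is a standard consequence of basis reduction.

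**Lemma 2.1.** *Given a rational basis of a lattice of rank $N$ and a rational number $T>0$, one can compute in polynomial time at most $N$ lattice vectors of norm at most $2^NT$ whose span contains every lattice vector of norm at most $T$.*

**Proof.** Compute a reduced basis $v_1,\dots,v_N$ by the algorithm of [19]. Its Gram–Schmidt vectors satisfy $\|v_j\|^2\le2^{i-1}\|v_i^*\|^2$ for $j\le i$ [19, Proposition 1.6]. Let $s$ be the last index with $\|v_s^*\|\le T$, or $0$ if there is none, and return $v_1,\dots,v_s$. These vectors satisfy the norm bound. A lattice vector outside their span has norm at least $\min_{i>s}\|v_i^*\|>T$. $\square$

The next observation goes back to Flanders [7].

**Lemma 2.2.** *Let $K$ and $E$ be real matrices with $\operatorname{rank}(K+tE)\le\operatorname{rank}K$ for all $t\in\mathbb R$. If $Kv=0$ and $\lambda^\top K=0$, then $\lambda^\top Ev=0$.*

**Proof.** Let $\rho=\operatorname{rank}K$, and choose $P,Q$ with $PKQ=I_\rho$. The determinant
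$$\det\left[\begin{pmatrix}P\\ \lambda^\top\end{pmatrix}(K+tE)\begin{pmatrix}Q&v\end{pmatrix}\right]$$
has order $\rho+1$, so it vanishes for all $t$. Its coefficient of $t$ is $\lambda^\top Ev$. $\square$

**Lemma 2.3.** *Let $F$ be a nonzero polynomial with integer coefficients and total degree at most $e$, and let $\xi$ be uniform in the unit cube. For $0<\alpha<1$, we have $\Pr(|F(\xi)|<\alpha^e)\le2e\alpha$.*

**Proof.** We use induction on the number of variables. A nonzero integer constant has absolute value at least 1. In general, let $F$ have degree $j$ in the last variable, with leading coefficient $F_0$ of total degree at most $e-j$. By induction, $|F_0|\ge\alpha^{e-j}$ except with probability $2(e-j)\alpha$. Fix the other variables so that this holds. Except with probability $2j\alpha$, the last variable is at distance at least $\alpha$ from all $j$ complex roots, and then $|F|\ge\alpha^e$. $\square$

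The last lemma is the rank extractor of Gabizon and Raz [11], with a constant matrix added.

**Lemma 2.4.** *Let $W(\theta)$ be the $k\times n$ matrix with entries $W_{li}=\theta^{li}$. If $V_0\in\mathbb Q^{k\times n}$ and $\Psi\in\mathbb Q^{n\times k}$ has rank $k$, then $\det\big((V_0+W(\theta))\Psi\big)$ is a nonzero polynomial in $\theta$.*

**Proof.** Put $f_j(z)=\sum_{i=1}^n\Psi_{ij}z^i$. After invertible column operations on $\Psi$, these polynomials have degrees $1\le e_1<\dots<e_k$. The $(l,j)$ entry of the product is a constant plus $f_j(\theta^l)$, so it has degree $le_j$. In the expansion of the determinant, the term of a permutation $\pi$ has degree $\sum_l le_{\pi(l)}$. By the rearrangement inequality, only the identity attains the largest degree, so its leading term is not cancelled. $\square$

## 3 Reformulation of Problems $(P_0)$ and $(P_{\mathbb Q})$

Fix an arbitrary matrix $\Phi_0\in\mathbb Z^{m\times n}$ with entries bounded by $2^{\sigma_0}$, where $\sigma_0\ge1$ is an integer. For $\xi=(\theta,X)\in[0,1]\times[0,1]^{d\times n}$, define
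$$\Phi=\Phi(\xi)=\Phi_0+\begin{pmatrix}W(\theta)\\X\end{pmatrix}=\begin{pmatrix}V\\G\end{pmatrix},\tag{3.1}$$
where $V$ has $k$ rows and $G$ has $d$ rows.

**Remark 3.1.** Given any real $m\times n$ matrix $A$, take $\Phi_0=\lfloor2^jA\rfloor$ entrywise. Then $2^{-j}\Phi$ differs from $A$ by at most $2^{-j}$ in each entry. Up to scaling, the family (3.1) can therefore be placed in any neighborhood of any matrix, and $\sigma_0$ grows only linearly with $j$.

For an integer $\sigma\ge\sigma_0$, we use the constants
$$N=(n+d)m(n^3+1),\quad a=n4^\sigma,\quad R=a^{2k+2},\quad H=2^{N+1}aR,\quad B=aNH.\tag{3.2}$$
They satisfy $N\le8n^5$ and $\log B=O(n^5\sigma)$.

### 3.1 Boundedness of the Integer Relations

A *relation* is a pair $w=(Z,Y)$ of matrices of sizes $n\times m$ and $d\times m$ whose entries are integer polynomials in $\theta$ of degree at most $n^3$. We identify $w$ with its coefficient vector in $\mathbb Z^N$, and put
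$$K_w=GZ-Y.$$
This $d\times m$ matrix depends linearly on $w$. The equation $K_wb=0$ says that the candidate signal $Zb$ has $Yb$ as its last $d$ measurements.

The entries of $\Phi$, as polynomials in $\xi$, have length at most $2^\sigma+1\le4^\sigma$. Hence the entries of $K_w$ have length at most $a\|w\|_1$. Summing the contributions of the individual coefficients of $w$ also gives, for $\xi$ in the unit cube,
$$\|Z\|\le\|w\|_1,\qquad\|K_w\|\le a\|w\|_1.\tag{3.3}$$

In [26], a sparsest solution is written as a linear function of $b$ in order to bound its norm. We use a formula of the same kind, but keep track of the arithmetic of its coefficients.

**Lemma 3.1.** *Let $\Psi\in\mathbb Z^{n\times k}$ have rank $k$ and entries bounded by $2^\sigma$. Let $D$ be an $m\times m$ signed permutation matrix, and put $q=\det(V\Psi)$. There is a relation $w=(Z,Y)$ with $\|w\|_1\le R$ such that the following hold for every $\xi$.*

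*(i) If $x\in\operatorname{range}\Psi$, then $ZD^\top\Phi x=qx$ and $K_wD^\top\Phi x=0$.*

*(ii) If $K_wb=0$, then $Zb\in\operatorname{range}\Psi$ and $\Phi Zb=qDb$.*

**Proof.** Let $D_1$ consist of the first $k$ rows of $D$, and $D_2$ of the last $d$ rows. Set
$$Z=\Psi\operatorname{adj}(V\Psi)D_1,\qquad Y=qD_2 .$$
The entries of $V\Psi$ have degree at most $kn$ and length at most $n8^\sigma$. So the entries of $Z$ and $Y$ have degree at most $k^2n\le n^3$ and length at most $k!(n8^\sigma)^k\le a^{2k}$. There are $(n+d)m\le a^2$ of them, which gives $\|w\|_1\le R$.

We have $D_1D^\top\Phi=V$ and $D_2D^\top\Phi=G$. For $x=\Psi c$, it follows that
$$ZD^\top\Phi x=\Psi\operatorname{adj}(V\Psi)V\Psi c=qx,\qquad K_wD^\top\Phi x=qGx-qGx=0.$$
This proves (i). Statement (ii) follows from $VZ=qD_1$ and $GZb=Yb=qD_2b$. $\square$

Thus the subspace, the signs and the order of the measurements are all absorbed into one bounded integer vector $w$, and the real parameters of the signal have been eliminated.

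### 3.2 Regular Measurement Matrices

Let $\mathcal F_\sigma$ be the set of all nonzero polynomials in $\xi$ that occur as a minor of one of the following:

- a matrix obtained by stacking matrices $K_w$ with $\|w\|\le H$;
- a matrix $\Phi\Psi$, where $\Psi$ is an integer matrix with at most $n$ columns and entries bounded by $2^\sigma$.

Each of these polynomials has integer coefficients, total degree at most $4n^4$ and length at most $(mB)^m$. A minor of the first kind is specified by a set of columns and at most $m$ rows, with at most $d(2H+1)^N$ choices for each row. There are $2^{O(n^2\sigma)}$ minors of the second kind. Therefore
$$\log\#\mathcal F_\sigma=O(n^{11}\sigma).\tag{3.4}$$

Put
$$\gamma=\gamma_\sigma=2^{-Cn^{15}\sigma}.$$
By (3.2) and (3.4), we can fix an absolute integer constant $C$ so large that, for all $n$ and $\sigma$,
$$\max\{4n^4(mB)^m,\ 2RB^m\}\le\gamma^{-1},\qquad 8n^4(2\gamma)^{1/(4n^4)}\,\#\mathcal F_\sigma\le2^{-n-\sigma}.\tag{3.5}$$

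**Definition 3.1.** A point $\xi$ of the unit cube is *$\sigma$-regular* if $|F(\xi)|\ge\gamma_\sigma$ for all $F\in\mathcal F_\sigma$. It is *regular* if, for every $\sigma\ge\sigma_0$, every point $\xi'$ of the cube with $\|\xi'-\xi\|_\infty\le\gamma_\sigma^2$ is $\sigma$-regular.

**Lemma 3.2.** *A uniformly random $\xi$ is regular with probability at least $1-2^{-n}$.*

**Proof.** Apply Lemma 2.3 with $e=4n^4$ and $\alpha=(2\gamma_\sigma)^{1/e}$, and sum over $F\in\mathcal F_\sigma$ and $\sigma\ge\sigma_0$. By (3.5), with probability at least $1-2^{-n}$ we have $|F(\xi)|\ge2\gamma_\sigma$ for all these $F$ and $\sigma$.

On the unit cube, the Lipschitz constant of a polynomial for $\|\cdot\|_\infty$ is at most its degree times its length. By (3.5), this is at most $\gamma_\sigma^{-1}$ for $F\in\mathcal F_\sigma$. Moving $\xi$ by $\gamma_\sigma^2$ therefore changes $F$ by at most $\gamma_\sigma$. $\square$

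**Remark 3.2.** Truncating a regular point to $2Cn^{15}\sigma$ binary digits gives a rational $\sigma$-regular point. So, for a prescribed $\sigma$, a suitable rational matrix can be sampled in time polynomial in $n$ and $\sigma$, with failure probability at most $2^{-n}$.

### 3.3 Dimension of the Solution Set

The next theorem holds for every $b$, including vectors chosen with knowledge of $\Phi$.

**Theorem 3.1.** *Let $\xi$ be $\sigma$-regular. For every $b\in\mathbb R^m$,*
$$\dim\operatorname{span}\{Zb:\ w=(Z,Y)\text{ is a relation},\ \|w\|\le H,\ K_wb=0\}\le r.$$

**Proof.** Suppose that $w_j=(Z_j,Y_j)$, $0\le j\le r$, are such relations and that $Z_0b,\dots,Z_rb$ are linearly independent. Let $K$ be the $(r+1)d\times m$ matrix obtained by stacking the $K_{w_j}$. Then $b\ne0$ and $Kb=0$, so
$$\operatorname{rank}K<m\le(r+1)d.$$
Hence there is a nonzero $\lambda=(\lambda_0,\dots,\lambda_r)$, with $\lambda_j\in\mathbb R^d$, such that $\lambda^\top K=0$.

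By $\sigma$-regularity, a minor of $K$ that vanishes at $\xi$ is the zero polynomial. So the rank of $K$ cannot increase when $\xi$ is replaced by any other real point.

Fix $\Delta\in\mathbb R^{d\times n}$. Replacing $X$ by $X+t\Delta$ changes $K$ into $K+tE$, where $E$ is the stack of the matrices $\Delta Z_j$. Lemma 2.2 gives
$$\sum_{j=0}^r\lambda_j^\top\Delta Z_jb=0 .$$
Since $\Delta$ is arbitrary, $\sum_j\lambda_j(Z_jb)^\top=0$. The vectors $Z_jb$ are independent, so every $\lambda_j$ is zero, a contradiction. $\square$

**Corollary 3.1.** *Let $\xi$ be regular and $b\in\mathbb R^m$. Consider the vectors $x$ with $\operatorname{rk}_{\mathbb Q}(x)\le k$ such that $\Phi x=Db$ for some signed permutation matrix $D$. They span a space of dimension at most $r$. If $b=0$, the only such vector is $0$.*

**Proof.** By (2.1), any $r+1$ such vectors $x_j$ lie in one set $\mathcal M(k,\sigma)$ with $\sigma\ge\sigma_0$. Lemma 3.1(i) gives relations with $\|w_j\|\le R\le H$, $K_{w_j}b=0$ and $Z_jb=q_jx_j$. By Lemma 2.4, each polynomial $q_j$ belongs to $\mathcal F_\sigma$, so it is nonzero at $\xi$. The first claim now follows from Theorem 3.1, and the second from $q_jx_j=Z_jb$. $\square$

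## 4 Equivalence and Polynomial Solvability of Problems $(P_0)$ and $(P_{\mathbb Q})$

We now make Corollary 3.1 effective. The algorithm finds approximate relations, and then moves $b$ slightly so that all of them become exact. The second step is in the spirit of Frank and Tardos [8].

**Algorithm 4.1.** The input consists of $\Phi_0$, $k$, $\sigma$, and rational $\xi$, $b$ and $\eta>0$.

1. Apply Lemma 2.1 with $T=2aR$ to the lattice
$$\{(w,\ \eta^{-1}K_wb):\ w\in\mathbb Z^N\}.$$
Let $w_j=(Z_j,Y_j)$, $1\le j\le s$, be the relations that it returns.
2. Stack $K_{w_1},\dots,K_{w_s}$ into a matrix $K$, and let $b'$ be the orthogonal projection of $b$ onto $\ker K$.
3. Return $b'$ and $U=\operatorname{span}\{Z_1b',\dots,Z_sb'\}$.

We also allow $\eta=0$. In that case, let $Q$ be a common denominator of the entries of $K_wb$ as $w$ runs over the standard basis of $\mathbb Z^N$, and run the algorithm with $1/(2HQ)$ in place of $\eta$.

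**Theorem 4.1.** *Let $\xi$ be rational and $\sigma$-regular, let $b\in\mathbb Q^m$, and let $\eta\ge0$ be rational. Algorithm 4.1 runs in time polynomial in $n$, $\sigma$ and the bit size of $(\xi,b,\eta)$, and $\dim U\le r$. Moreover, if $x\in\mathcal M(k,\sigma)$ and a signed permutation matrix $D$ satisfy $\|\Phi x-Db\|\le\eta$, then there is $x'\in U$ with*
$$\Phi x'=Db',\qquad\|x-x'\|\le\gamma^{-3}\eta,$$
*and $x'=0$ if $b'=0$. If $\eta=0$, then $b'=b$ and $x\in U$.*

**Proof.** Apart from basis reduction, the algorithm uses only rational linear algebra on inputs of polynomial size. This gives the running time.

Assume first that $\eta>0$. By Lemma 2.1,
$$s\le N,\qquad\|w_j\|\le H,\qquad\|K_{w_j}b\|\le H\eta .\tag{4.1}$$
Since $K_{w_j}b'=0$ for all $j$, Theorem 3.1 gives $\dim U\le r$.

Next we bound $\|b-b'\|$. By (3.3) and (4.1), we have $\|K\|\le B$ and $\|Kb\|\le B\eta$. If $K$ is zero or empty, then $b'=b$. Otherwise, let $\rho\le m$ be its rank. A nonzero minor of order $\rho$ has absolute value at least $\gamma$, by $\sigma$-regularity. By the Cauchy–Binet formula, the product of the $\rho$ nonzero singular values of $K$ is also at least $\gamma$. The smallest of them is therefore at least $\gamma B^{1-m}$. As $b-b'$ is orthogonal to $\ker K$ and $K(b-b')=Kb$, we obtain
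$$\|b-b'\|\le\gamma^{-1}B^m\eta .\tag{4.2}$$

Now let $x$ and $D$ be as in the statement. Choose $\Psi$ as in Lemma 3.1 with $x\in\operatorname{range}\Psi$, and let $w=(Z,Y)$ and $q$ be given by that lemma. By Lemma 2.4 and $\sigma$-regularity, $|q|\ge\gamma$. By Lemma 3.1(i) and (3.3),
$$\|K_wb\|=\|K_w(b-D^\top\Phi x)\|\le aR\eta .$$
So the lattice vector of $w$ has norm at most $2aR$, and $w$ is a linear combination of $w_1,\dots,w_s$. By linearity, $K_wb'=0$ and $Zb'\in U$.

Put $x'=Zb'/q$. Then $x'\in U$, and $x'=0$ if $b'=0$. Lemma 3.1(ii) gives $\Phi x'=Db'$. Finally, by Lemma 3.1(i), (3.3), (4.2) and (3.5),
$$\|x-x'\|=\frac{\|Z(D^\top\Phi x-b')\|}{|q|}\le\frac R\gamma\left(1+\frac{B^m}\gamma\right)\eta\le\gamma^{-3}\eta .$$

If $\eta=0$, the argument applies with $1/(2HQ)$ in place of $\eta$. Each $K_{w_j}b$ then has entries in $Q^{-1}\mathbb Z$ and norm at most $1/(2Q)$, so it is zero. Hence $b'=b$ and $x'=Zb/q=x$. $\square$

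When $m=2k$, we have $r=1$, and only the scale of the signal remains to be found. In the situation of Theorem 4.1, set $\hat x=0$ if $b'=0$. Otherwise $U$ is a line $\mathbb Ru$ with $\Phi u\ne0$, and we set
$$\hat x=\frac{\|b'\|_1}{\|\Phi u\|_1}\,u .$$
Since $x'\in U$ and $\|\Phi x'\|_1=\|b'\|_1$, we have $\hat x=\pm x'$ in both cases. Therefore
$$\min_\pm\|\hat x\pm x\|\le\gamma^{-3}\eta .\tag{4.3}$$
For exact rational data, the recovery is exact. We can now prove the main result, in which one real matrix serves all values of $\sigma$ and the decoder is not told $\sigma$.

**Theorem 4.2.** *Let $m=2k$, let $\Phi_0$ be an arbitrary integer matrix with entries bounded by $2^{\sigma_0}$, and let $\Phi$ be given by (3.1) with $\xi$ uniformly random. With probability at least $1-2^{-n}$, the following hold simultaneously for all signals.*

*(i) Every $x$ with $\operatorname{rk}_{\mathbb Q}(x)\le k$ is determined up to sign, among such vectors, by $|\Phi x|$. Consequently, whenever the optimal value of problem $(P_0)$ is at most $k$, problems $(P_0)$ and $(P_{\mathbb Q})$ have the same optimal solutions.*

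*(ii) A deterministic algorithm, given $\Phi_0$ and the entries of $\xi$ and $|\Phi x|$ truncated to $t$ binary digits after the point, returns in polynomial time a vector $\hat x$ with*
$$\min_\pm\|\hat x\pm x\|\le2^{-t/2}$$
*whenever $\|x\|\le1$, $x\in\mathcal M(k,\sigma)$ and $t\ge8Cn^{15}\max\{\sigma,\sigma_0\}$.*

*Both recovery statements remain true if the entries of $|\Phi x|$ are given in an unknown order.*

**Proof.** By Lemma 3.2, we may assume that $\xi$ is regular. If $b$ is any reordering of $|\Phi x|$, then $\Phi x=Db$ for a signed permutation matrix $D$.

(i) By Corollary 3.1, two vectors of rational rank at most $k$ with the same data $b$ are both zero if $b=0$, and are proportional otherwise. In the second case, their images have the same nonzero norm, so they agree up to sign. If one feasible vector $x$ is $k$-sparse, then every feasible $z\ne\pm x$ satisfies $\|z\|_0\ge\operatorname{rk}_{\mathbb Q}(z)>k$. Both problems then have the solution set $\{\pm x\}$.

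(ii) Let $\tilde\xi$ and $\tilde b$ be the truncated inputs. The algorithm sets $\tau=\lfloor t/(8Cn^{15})\rfloor$. Then $\tau\ge\max\{\sigma,\sigma_0\}$ and $\gamma_\tau\ge2^{-t/8}$. Hence $x\in\mathcal M(k,\tau)$, and $\tilde\xi$ is $\tau$-regular because $2^{-t}\le\gamma_\tau^2$.

Corresponding entries of $\Phi(\tilde\xi)$ and $\Phi(\xi)$ differ by at most $n^22^{-t}$. Therefore
$$\|\Phi(\tilde\xi)x-D\tilde b\|\le\big(\sqrt{mn}\,n^2+\sqrt m\big)2^{-t}\le3n^32^{-t}=:\eta .$$
Run Algorithm 4.1 with $\tau$, $\tilde\xi$, $\tilde b$ and $\eta$, and form $\hat x$ as above using $\Phi(\tilde\xi)$. Since $3n^3\le\gamma_\tau^{-1}$ by (3.5), inequality (4.3) bounds the error by $\gamma_\tau^{-4}2^{-t}\le2^{-t/2}$. $\square$

Below $2k$ measurements uniqueness fails, but the sparse solutions can still be listed. Confining the solutions to a small subspace and then pruning it is a familiar scheme in list decoding [13]. The pruning argument below is adapted from [17].

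**Theorem 4.3.** *Let $k<m\le2k$, and let $\xi$ be rational and $\sigma_0$-regular. For every nonnegative $b\in\mathbb Q^m$, the equation $|\Phi x|=b$ has at most $(r+1)^r$ solutions with $\|x\|_0\le k$. All of them can be computed exactly in time $(m+1)^r$ times a polynomial in the input size.*

*In particular, for fixed $\varepsilon>0$ and $m\ge(1+\varepsilon)k$, all optimal solutions of problem $(P_0)$ are found in polynomial time whenever its optimal value is at most $k$.*

**Proof.** We first check that any $j=\min\{m,n\}$ columns of $\Phi$ are independent. Consider the minor formed by these columns and the first $j$ rows. Specializing the first $j-k$ rows of $G$ to distinct coordinate vectors in these columns reduces it, up to sign, to a $k\times k$ minor of $V$. That minor is a nonzero polynomial by Lemma 2.4. So the original minor belongs to $\mathcal F_{\sigma_0}$ and is nonzero at $\xi$. Thus every nonzero vector in $\ker\Phi$ has at least $m+1$ nonzero entries.

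Theorem 4.1 with $\eta=0$ gives a space $U$ of dimension at most $r$ that contains all $k$-sparse solutions. Put $\rho=\dim\Phi U$ and $h=\dim U-\rho$. Choose $\rho$ rows of $\Phi$ that are independent on $U$. Imposing $(\Phi x)_l=\pm b_l$ on these rows gives $2^\rho$ affine subspaces of $U$, each with direction space $U\cap\ker\Phi$ of dimension $h$. Together they contain all $k$-sparse solutions.

Use these subspaces as the roots of a search. At a node of positive dimension, take a nonzero direction $v$ and choose $m+1$ indices $i$ with $v_i\ne0$. For each of them, form a child by imposing $x_i=0$, which lowers the dimension by one. A $k$-sparse point of the node lies in at least $m+1-k=d+1$ children.

There are $2^\rho(m+1)^h\le(m+1)^r$ leaves. Each is a single point, obtained from a rational linear system of polynomial size and checked directly. Every $k$-sparse solution occurs at $(d+1)^h$ leaves or more. Since $m+1\le(r+1)(d+1)$, the number of solutions is at most $2^\rho(r+1)^h\le(r+1)^r$. Finally, $r\le\lceil1/\varepsilon\rceil$ when $m\ge(1+\varepsilon)k$. $\square$

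**Remark 4.1.** Suppose that $m\le n$ and that this list is nonempty. By the main theorem of [26], it contains every global minimizer of problem $(P_p)$ for every $p\in(0,p^*)$.

The count $2k$ in Theorem 4.2 cannot be lowered when $k<n$, even for sparse signals and unlimited computation [25]. The next proposition shows that the dimension $r$ is also optimal, and that high precision is needed.

**Proposition 4.1.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary.*

*(i) If $n\ge rk$ and any $k$ columns of $A$ are independent, then there are $r$ linearly independent $k$-sparse vectors with the same image under $A$.*

*(ii) If $\|A\|\le1$, then there are $x,z\in\mathcal M(1,1)$ with $\min_\pm\|x\pm z\|\ge1$ and*
$$\big\||Ax|-|Az|\big\|\le\frac{2\sqrt n}{2^{n/m}-1}.$$

**Proof.** (i) Take $r$ disjoint supports of size $k$. On these supports, the system $Ax_1=\dots=Ax_r$ has $rk$ unknowns and $(r-1)m<rk$ equations, so it has a nonzero solution. The common image is nonzero by the assumption on the columns. Hence all $x_j$ are nonzero, and they are independent because their supports are disjoint.

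(ii) The set $\{0,1\}^n$ lies in $\mathcal M(1,1)$, and its image lies in the ball of radius $\sqrt n$ in $\mathbb R^m$. Let $\delta$ be the least distance between the images of two of its points. If $\delta>0$, comparison of volumes gives $2^n\le(1+2\sqrt n/\delta)^m$, which is the stated bound on $\delta$. Taking absolute values does not increase distances. $\square$

So when $m\ll n$, any method for this class of signals needs about $n/m$ accurate digits per measurement.

## 5 Examples

We give three examples. The first shows the mechanism, and the other two apply Theorem 4.2 beyond ordinary sparsity.

**Example 5.1.** Let $n=2$, $k=d=1$, $\Phi_0=0$ and $G=(g_1,g_2)$. Take $x=c\,(2,-3)^\top$ with $c\ne0$ real. This vector has no zero entry, but its rational rank is 1. Its measurements are
$$b_1=|c(2\theta-3\theta^2)|,\qquad b_2=|c(2g_1-3g_2)|,$$
and the relation of Lemma 3.1 reads
$$2g_1b_1-3g_2b_1=\pm(2\theta b_2-3\theta^2b_2).$$
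The unknown $c$ has disappeared. What remains is an integer relation among four known numbers, and its coefficients give the direction of $x$.

**Example 5.2.** Let $\Omega$ be an integer dictionary with $n$ rows, any number of columns, and entries bounded by $2^\sigma$. Every $x=\Omega c$ with $\|c\|_0\le k$ belongs to $\mathcal M(k,\sigma)$. By Theorem 4.2, it is recovered in polynomial time from $2k$ magnitudes. No incoherence is assumed, and the decoder is not given $\Omega$. This does not conflict with the NP-hardness of finding $c$ from $\Omega$ and $x$ [21], because the algorithm never looks for $c$.

**Example 5.3.** Let $f:\mathbb R^\ell\to\mathbb R^n$, with $\ell<n$, be a feedforward ReLU network of any depth and width. Suppose that its weights and biases are rational numbers $u_e/v_e$, and put
$$\sigma=1+\Big\lceil\sum_e\log(|u_e|+|v_e|)\Big\rceil .$$
For a fixed pattern of active units, $f(z)=Az+c$. Each entry of $(A,c)$ is a sum, over paths, of products of distinct parameters. Multiplying it by $\prod_ev_e$ therefore gives an integer of absolute value at most $\prod_e(|u_e|+|v_e|)\le2^\sigma$. Hence
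$$f(\mathbb R^\ell)\subseteq\mathcal M(\ell+1,\sigma).$$
So one matrix with $2\ell+2$ rows serves all such networks. Every output is recovered up to sign from its magnitudes, in time polynomial in the size of the network and the number of digits requested. The weights are arbitrary and unknown to the decoder. By contrast, recovering the input of a known network from its output is NP-hard [18].

## 6 Conclusions

We have relaxed the sparsity in real PCS to the rational rank. For matrices lying arbitrarily close to any given matrix, this relaxation is exact and solvable in polynomial time for all signals from $2k$ measurements, the least number that permits uniqueness. Since the decoder uses only the rational rank, it attains the same count for every union of rational $k$-dimensional subspaces without being told the model.

The results have three limitations. The matrices are structured perturbations, so nothing is claimed for an exactly Gaussian matrix. The tolerated noise, including any deviation of the signal from the model, is exponentially small. Proposition 4.1 shows that this is unavoidable for the full class when $m\ll n$, but we have not optimized the exponents and do not claim that the algorithm is practical. Finally, the method relies on real signs being integers, and it does not settle the complex case.

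## References

[1] M. Akçakaya and V. Tarokh, New conditions for sparse phase retrieval, arXiv:1310.1351.

[2] A. Andoni, D. Hsu, K. Shi and X. Sun, Correspondence retrieval, COLT, 2017.

[3] D. Augot, P. Loidreau and G. Robert, Generalized Gabidulin codes over fields of any characteristic, *Des. Codes Cryptogr.* 86 (2018).

[4] A. Bora, A. Jalal, E. Price and A. G. Dimakis, Compressed sensing using generative models, ICML, 2017.

[5] M. A. Davenport, D. Needell and M. B. Wakin, Signal space CoSaMP for sparse recovery with redundant dictionaries, *IEEE Trans. Inform. Theory* 59 (2013).

[6] M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, Phase retrieval from very few measurements, *Linear Algebra Appl.* 449 (2014).

[7] H. Flanders, On spaces of linear transformations with bounded rank, *J. London Math. Soc.* 37 (1962).

[8] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization, *Combinatorica* 7 (1987).

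[9] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[10] E. M. Gabidulin, Theory of codes with maximum rank distance, *Probl. Inf. Transm.* 21 (1985).

[11] A. Gabizon and R. Raz, Deterministic extractors for affine sources over large fields, *Combinatorica* 28 (2008).

[12] D. Gamarnik, E. C. Kızıldağ and I. Zadik, Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection, *IEEE Trans. Inform. Theory* 67 (2021).

[13] V. Guruswami and C. Wang, Linear-algebraic list decoding for variants of Reed–Solomon codes, *IEEE Trans. Inform. Theory* 59 (2013).

[14] P. Hand, O. Leong and V. Voroninski, Phase retrieval under a generative prior, NeurIPS, 2018.

[15] M. Iwen, A. Viswanathan and Y. Wang, Robust sparse phase retrieval made easy, *Appl. Comput. Harmon. Anal.* 42 (2017).

[16] S. Jalali, A. Maleki and R. G. Baraniuk, Minimum complexity pursuit for universal compressed sensing, *IEEE Trans. Inform. Theory* 60 (2014).

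[17] S. Kopparty, N. Ron-Zewi, S. Saraf and M. Wootters, Improved decoding of folded Reed–Solomon and multiplicity codes, FOCS, 2018.

[18] Q. Lei, A. Jalal, I. S. Dhillon and A. G. Dimakis, Inverting deep generative models, one layer at a time, NeurIPS, 2019.

[19] A. K. Lenstra, H. W. Lenstra and L. Lovász, Factoring polynomials with rational coefficients, *Math. Ann.* 261 (1982).

[20] Y. M. Lu and M. N. Do, A theory for sampling signals from a union of subspaces, *IEEE Trans. Signal Process.* 56 (2008).

[21] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995).

[22] L. Peng and M. C. Tsakiris, Homomorphic sensing of subspace arrangements, *Appl. Comput. Harmon. Anal.* 55 (2021).

[23] M. R. Przybyłek and P. Siedlecki, Information-based complexity vs computational complexity in phaseless polynomial interpolation, arXiv:2603.21008.

[24] M. J. Song, I. Zadik and J. Bruna, On the cryptographic hardness of learning single periodic neurons, NeurIPS, 2021.

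[25] Y. Wang and Z. Xu, Phase retrieval for sparse signals, *Appl. Comput. Harmon. Anal.* 37 (2014).

[26] G. You, Z.-H. Huang and Y. Wang, A theoretical perspective of solving phaseless compressed sensing via its nonconvex relaxation, arXiv:1702.00110.
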